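\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,parskip}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\defeq}{\coloneqq}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
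\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\tin}{\mathrm{in}}
\newcommand{\tout}{\mathrm{out}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}

\title{A perturbation formula for the quantum query complexity\\ of block-encoded matrix functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the quantum query complexity of a matrix function is determined by its sensitivity to perturbations. Our results cover any bounded function $\bF$ of one or more block-encoded matrices, under any promise, as long as the function and the promise respect direct sums and unitary changes of basis. Complexity is measured in the worst case over all dimensions.

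First, for Hermitian-valued $\bF$, the smallest error with which $T$ queries can estimate $\ip{b}{\bF b}$ equals, up to universal constants, the largest change in $\bF$ caused by moving the block encoding a distance $1/T$. Second, we treat the normalized state $\bF b/\norm{\bF b}$, given a lower bound on $\norm{\bF b}$ that is at most half of an attainable value. The analogous formula, plus $1/T$, gives the optimal error for measuring an observable in this state. The same quantity gives the cost of preparing the state to constant error, up to constant factors in cost and error. For example, the optimal error for $\ip{b}{\abs{\bA}b}$ is $\Theta(\log\log T/T)$, and we obtain tight bounds for imaginary-time evolution and the matrix geometric mean. The algorithms apply the quantum singular value transformation to a linear pencil in the input. We bound only their queries in general, and also their gates for functions of one Hermitian matrix.
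\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Many quantum algorithms take a matrix $\bA$, given as a block of a unitary $\bU$, and a state $b$. They then either prepare the state proportional to $f(\bA)b$ or estimate a number such as $\ip{b}{f(\bA)b}$. The \emph{quantum singular value transformation} (QSVT) of \cite{gslw19} is a general recipe for these tasks: approximate $f$ by a polynomial bounded on $[-1,1]$, apply it to $\bA$, and finish with amplitude amplification or estimation. Tang and Tian \cite{tt23} simplified the construction of such polynomials and raised the question of when low-degree ones exist. Their lower bound compares two points: if $f(x)$ and $f(y)$ are far apart while $x$ and $y$ are close, then Bernstein's inequality forces the degree to be large.

Behind that question is the question of how many queries a given function requires. Degree does not answer it. For linear systems of condition number $\kappa$ the recipe costs about $\kappa^2$, and it took over a decade to reach the optimal dependence $\Theta(\kappa)$ \cite{hhl09,amb12,cas22}. For estimating entries of $f(\bA)$ to error $\eps$, the general upper and lower bounds in terms of degree differ by a factor of about $1/\eps$ (see \cite{ms24}, which works in the sparse model).

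We show that comparing two points does answer it, once the points are allowed to be matrices. If no two nearby inputs have very different answers, then there is a quantum algorithm that makes correspondingly few queries. Thus a dimension-free perturbation bound from matrix analysis yields an algorithm, and a sharp perturbation bound yields an optimal one.

\subsection{Our contributions}

We call a bounded map $\bU\mapsto\bF(\bU)$ a \emph{matrix problem} if it and its domain respect direct sums and changes of basis (Definition~\ref{def:problem}). This includes singular value transformations, functions of non-normal matrices, and functions of several noncommuting matrices. We assume neither smoothness nor a formula for $\bF$. All bounds are for the worst case over dimensions.

\paragraph{A formula for estimation.}
Let $\omega(\delta)$ be the supremum of $\norm{\bF(\bU)-\bF(\bU')}$ over inputs with $\norm{\bU-\bU'}\le\delta$. Theorem~\ref{thm:est} states that for every Hermitian-valued matrix problem and every $T\ge1$,
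\[
\text{the optimal $T$-query error for estimating }\ip{b}{\bF(\bU)b}\text{ is }\Theta(\omega(1/T)).
\]
The constants are universal, and no logarithms are hidden.

\paragraph{A formula for normalized states.}
Suppose we are promised $\norm{\bF(\bU)b}\ge\tau$, where $2\tau$ is at most the norm of some value of $\bF$. Let $\omega_\tau$ measure the sensitivity of the normalized state. Theorem~\ref{thm:obs} states that the optimal error for measuring an observable in this state is $\Theta(\omega_\tau(1/T)+1/T)$. Theorem~\ref{thm:prep} determines the cost of preparing the state to constant error, up to constant factors in the cost and the error. In particular, whenever the problem has condition number $\kappa\ge1$, in the sense that $\omega_\tau(\delta)\le\kappa\delta$, then $O(\kappa)$ queries suffice for any fixed error. The optimal dependence on $\kappa$ for linear systems is one instance of this. We do not determine how the cost of preparation grows as the error tends to zero.

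\paragraph{Applications.}
In Section~\ref{ssec:guide} we compute these moduli in examples. Estimating $\ip{b}{\abs{\bA}b}$ to small error $\eps$ takes $\Theta(\eps^{-1}\log\log\eps^{-1})$ queries. Estimating an expectation of the geometric mean of two matrices with spectra in $[1/\kappa,1]$ takes $\Theta(\kappa/\eps)$. For the exponential function, which is the example behind the separation in \cite{tt23}, we find the optimal cost of imaginary-time evolution to small constant error as the spectrum approaches the edge of $[-1,1]$. In the parameter range of Corollary~\ref{cor:exp}, as $\tau\to0$ this cost is asymptotically smaller than the product of the polynomial degree and the number of amplification rounds.

Our general algorithms are efficient in queries only. For functions of one Hermitian matrix, their gate count is polynomial in $T$ and logarithmic in the dimension (Appendix~\ref{app:gates}).

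\paragraph{Relation to earlier work.}
Query complexity already has a general characterization by the adversary bound \cite{hls07,rei11,lmrss11}, which extends to unitary oracles \cite{bel15,by23} and underlies transducers \cite{bjy24}. These tools have been applied to quantum signal processing \cite{lan25,low26}. In particular, Low \cite{low26} characterizes achievable transfer functions and gives gate-efficient algorithms, several of them optimal, for a list of central problems. His algorithms have a better dependence on precision than our state preparation. Shen et al.\ \cite{swyzz26} implement bounded noncommutative polynomials. To use these results one supplies a feasible point of a semidefinite program, a transfer function, or a polynomial. Here one supplies only a bound on the difference between the answers for two inputs, and the sharpest such bound is also a lower bound. Operator Lipschitz constants appear in \cite{mct26} as a measure of the robustness of QSVT, and the moduli in our examples come from \cite{ap11,bha97,bha07}. Remark~\ref{rem:credit} identifies the ideas our proofs borrow.

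\subsection{Notation}

Matrices are in bold, $\norm{\cdot}$ is the Euclidean or operator norm, and $[\bX,\bY]\defeq\bX\bY-\bY\bX$. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\eqsim b$ if also $b\lesssim a$. We make no attempt to optimize constants. For nonzero vectors, $\dist(u,v)\defeq\min_{\lambda\in\C}\norm{u-\lambda v}/\norm{u}$ is the trace distance between the corresponding pure states. A matrix applied to a larger tensor product acts on the last factors, so for example $\bU\bP$ may abbreviate $\bU(\id\otimes\bP)$.

\section{Query complexity via perturbation bounds}\label{sec:results}

\subsection{Matrix problems}

Fix $k\ge1$. An \emph{input of dimension $n$} is a unitary $\bU$ on $\C^k\otimes\C^n$. It \emph{block encodes} the matrix $\bA=(\langle0|\otimes\id)\bU(|0\rangle\otimes\id)$. Several block encodings can be combined into one input $\sum_j|j\rangle\langle j|\otimes\bU_j$. Direct sums of inputs are taken in the second factor, so that dimensions add.

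\begin{definition}[Matrix problem]\label{def:problem}
A \emph{matrix problem} consists of a nonempty set $\cD$ of inputs and a map $\bF$ sending each $\bU\in\cD$ of dimension $n$ to an $n\times n$ matrix, with $\sup_{\cD}\norm{\bF}<\infty$, such that the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\bU,\bU'\in\cD$, then $\bU\oplus\bU'\in\cD$ and $\bF(\bU\oplus\bU')=\bF(\bU)\oplus\bF(\bU')$.
\item If $\bU\in\cD$ and $\bV$ is a unitary on $\C^n$, then $\bV^\dagger\bU\bV\in\cD$ and $\bF(\bV^\dagger\bU\bV)=\bV^\dagger\bF(\bU)\bV$.
\end{enumerate}
\end{definition}

For example, $\cD$ may consist of the block encodings of Hermitian matrices with spectrum in a set $S$, with $\bF(\bU)=f(\bA)$ for a bounded function $f$ on $S$. Bounds on singular values, resolvents, or matrix powers are also promises of this kind.

An algorithm receives $\bU\in\cD$ and a unitary $\bB$ that prepares a unit vector $b=\bB|0\rangle\in\C^n$. A \emph{query} is a controlled use of one of these unitaries or its inverse. The algorithm may depend on the problem and on $n$, but its query and error bounds must hold for all $n$.

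\begin{definition}[Moduli]
For $\delta>0$, let $\omega(\delta)\defeq\sup\norm{\bF(\bU)-\bF(\bU')}$, over $\bU,\bU'\in\cD$ of equal dimension with $\norm{\bU-\bU'}\le\delta$.

Call $\tau>0$ \emph{admissible} if $2\tau\le\norm{\bF(\bU_0)}$ for some $\bU_0\in\cD$. Call $(\bU,b)$ \emph{valid} if $\norm{\bF(\bU)b}\ge\tau$, and then put $\psi(\bU,b)\defeq\bF(\bU)b/\norm{\bF(\bU)b}$. Let
\[
\omega_\tau(\delta)\defeq\sup\big\{\dist(\psi(\bU,b),\psi(\bU',b)):\ (\bU,b),(\bU',b)\text{ valid},\ \norm{\bU-\bU'}\le\delta\big\}.
\]
\end{definition}

If the singular values of $\bF$ are bounded below, as for matrix inversion, then a small enough $\tau$ is admissible and makes every pair valid.

\subsection{Main results}

An estimator has \emph{error} $\eps$ if, on every allowed input, it is within $\eps$ of the truth with probability at least $\frac23$. The \emph{optimal error} is the infimum over estimators with the given number of queries.

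\begin{theorem}[Estimation]\label{thm:est}
Let $(\cD,\bF)$ be a matrix problem with Hermitian values, and let $T\ge1$. The optimal error for estimating $\ip{b}{\bF(\bU)b}$ with $T$ queries is $\eqsim\omega(1/T)$.
\end{theorem}

\begin{theorem}[State preparation]\label{thm:prep}
Let $(\cD,\bF)$ be a matrix problem, let $\tau$ be admissible, and let $\delta\in(0,1]$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For $p\in(0,\frac12]$, there is an algorithm with $O(\delta^{-1}\log\frac1p)$ queries whose output on every valid pair is within trace distance $O(\omega_\tau(\delta)+\delta)+p$ of $\psi(\bU,b)$.
\item Every $T$-query algorithm has worst-case trace distance error at least $\frac12(\omega_\tau(\delta)-T\delta)$.
\end{enumerate}
\end{theorem}

To compare the two parts, fix a constant $\eps\le\frac12$, and suppose $\delta_\eps\defeq\sup\{\delta:\omega_\tau(\delta)\le\eps\}$ lies in $(0,1)$. Then $O_\eps(1/\delta_\eps)$ queries suffice for error $O(\eps)$, and $\eps/(2\delta_\eps)$ queries are necessary for error $\eps/4$. If the state is wanted only in order to measure it, we get a tight bound at every precision.

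\begin{theorem}[Observables]\label{thm:obs}
Let $(\cD,\bF)$ be a matrix problem, let $\tau$ be admissible, and let $T\ge1$. Suppose the algorithm can also query a block encoding of an arbitrary Hermitian $\bO$ with $\norm{\bO}\le1$. The optimal error for estimating $\ip{\psi(\bU,b)}{\bO\psi(\bU,b)}$ on valid pairs with $T$ queries in total is $\eqsim\omega_\tau(1/T)+1/T$.
\end{theorem}

The lower bounds in Theorems~\ref{thm:est} and~\ref{thm:prep} hold even if $b$ is known and only queries to $\bU$ are counted. Full proofs are in Sections~\ref{sec:pencil} and~\ref{sec:alg}. The lower bounds are the hybrid argument, and the upper bounds take three steps.
\begin{enumerate}
\item Changing the basis slightly is one way to perturb an input. So a perturbation bound controls the commutator $[\bF(\bU),\bP]$ in terms of $[\bU,\bP]$ and $\bP$.
\item Because of direct sums, this control is \emph{completely} bounded, and so it is witnessed by an algebraic identity. The identity gives a matrix $\bM$, affine in $\bU$, whose approximate kernel encodes the pair $(b,\bF(\bU)b)$.
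\item We use QSVT to project onto that kernel. The polynomial used is a Fej\'er kernel, whatever the function $\bF$.
\end{enumerate}

\begin{remark}\label{rem:credit}
Step 1 adapts the equivalence of operator and commutator moduli of continuity in \cite{ap10,ap11}. Step 2 is a form of the duality behind the adversary bound \cite{lmrss11,bel15}, and passing from such an identity to a pencil is familiar in realization theory \cite{agl90,ma07}. Step 3 follows the effective spectral gap lemma of \cite{lmrss11} and the kernel-based linear solvers of \cite{lt20,dal24}. The last of these also searches for the norm of the solution, as we do.

Closure under direct sums cannot be dropped. The phase oracles of bit strings, viewed as inputs of dimension one, are far from each other, yet parity is hard. For their direct sum, the ratio $\norm{[\bF,\bP]}/\norm{[\bU,\bP]}$ is, up to a factor of two, the ratio maximized in \cite{hls07}. Our theorems rest on the fact that for a matrix problem such direct sums are already legal inputs.
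\end{remark}

\subsection{Optimal query bounds: worked examples}\label{ssec:guide}

In this subsection $k\ge2$ for each encoded matrix. To bound a modulus from above, it is often enough to use $\norm{\bA-\bA'}\le\norm{\bU-\bU'}$. For instance, if all singular values are at least $1/\kappa$, the identity $\bA'^{-1}-\bA^{-1}=\bA'^{-1}(\bA-\bA')\bA^{-1}$ gives $\omega_\tau(\delta)\le\kappa\delta$. Theorem~\ref{thm:prep} then recovers the $O(\kappa)$ query bound of \cite{cas22} at constant error.

To bound a modulus from below, we use block encodings in cosine-sine form. For a unitary $\bW$ with Hermitian parts $\Re\bW$ and $\Im\bW$, let
\begin{equation}\label{eq:cs}
\bU_{\bW}\defeq\begin{pmatrix}\Re\bW&\Im\bW\\ \Im\bW&-\Re\bW\end{pmatrix},
\qquad\text{so that}\qquad\norm{\bU_\bW-\bU_{\bW'}}=\norm{\bW-\bW'}.
\end{equation}
The equality holds because a fixed basis change on $\C^2$ turns $\bU_\bW$ into $\big(\begin{smallmatrix}0&\bW\\ \bW^\dagger&0\end{smallmatrix}\big)$. If $k>2$ we pad with the identity. For a Hermitian contraction $\bA$, let $\bR(\bA)\defeq\bU_\bW$ with $\bW=\bA+i\sqrt{\id-\bA^2}$. The nonconstant Taylor coefficients of $\sqrt{1-x^2}$ have one sign, and its derivative at $\frac12$ has magnitude less than one. Expanding term by term, for Hermitian $\bA,\bA'$ of norm at most $\frac12$,
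\begin{equation}\label{eq:sqrt}
\norm[\big]{\sqrt{\id-\bA^2}-\sqrt{\id-\bA'^2}}\le\norm{\bA-\bA'},\qquad
\norm{\bR(\bA)-\bR(\bA')}\le2\norm{\bA-\bA'}.
\end{equation}
For nearby scalars in $(-1,1)$, $\norm{\bR(x)-\bR(y)}\approx\abs{x-y}/\sqrt{1-x^2}$. This is the scaling in the degree lower bound of \cite[Section 3.4]{tt23}, which corresponds to inputs of dimension one. Our first example shows that larger dimensions are needed.

\begin{corollary}\label{cor:abs}
For Hermitian $\bA$, the optimal $T$-query error for estimating $\ip{b}{\abs{\bA}b}$ is $\eqsim T^{-1}\log(2+\log T)$. For $\bA\succeq0$ and $s\in(0,1]$, the optimal error for $\ip{b}{\bA^sb}$ is $\eqsim T^{-s}$.
\end{corollary}
\begin{proof}
Aleksandrov and Peller \cite{ap11} prove that for $0<\delta\le a$, the supremum of $\norm{\abs{\bA}-\abs{\bA'}}$ over Hermitian matrices with norm at most $a$ and $\norm{\bA-\bA'}\le\delta$ is $\eqsim\delta\log(2+\log\frac a\delta)$. Taking $a=1$ bounds $\omega$ from above, and taking $a=\frac12$ in \eqref{eq:sqrt} bounds it from below. For powers, $\norm{\bA^s-\bA'^s}\le\norm{\bA-\bA'}^s$ \cite[Theorem X.1.1]{bha97}, and the scalars $0$ and $\frac\delta2$ show that $\omega(\delta)\eqsim\delta^s$. Now apply Theorem~\ref{thm:est}.
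\end{proof}

Approximating $\abs{x}$ to error $\eps$ requires degree $\Theta(1/\eps)$, so QSVT followed by amplitude estimation uses $\Theta(\eps^{-2})$ queries for the first task.

Next we take a function of two noncommuting matrices, the geometric mean $\bA_1\#\bA_2\defeq\bA_1^{1/2}(\bA_1^{-1/2}\bA_2\bA_1^{-1/2})^{1/2}\bA_1^{1/2}$. The algorithms of \cite{lwwz24} evaluate such formulas by nesting QSVT circuits, which multiplies their costs.

\begin{corollary}
Let $\kappa\ge24$ and promise $\frac1\kappa\id\preceq\bA_1,\bA_2\preceq\id$. The optimal $T$-query error for estimating $\ip{b}{(\bA_1\#\bA_2)b}$ is $\eqsim\min(1,\kappa/T)$.
\end{corollary}
\begin{proof}
A perturbation of size $\delta$ satisfies $\bA_j'\preceq(1+\kappa\delta)\bA_j$, and likewise with the roles exchanged. The mean is monotone and homogeneous \cite[Chapter 4]{bha07}, so $\omega(\delta)\le\min(1,\kappa\delta)$. For the other direction, let $\theta^2=8/\kappa$, $s\in[1,2]$, and
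\[
\bA_{1,2}=\frac14\begin{pmatrix}1&\pm\theta\\ \pm\theta&(1+s)\theta^2\end{pmatrix}.
\]
These have trace at most $\frac12$ and determinant at least $\frac1{2\kappa}$, so their spectra lie in $[\frac1\kappa,\frac12]$. For $2\times2$ matrices of equal determinant, the mean is $(\bA_1+\bA_2)\sqrt{\det\bA_1/\det(\bA_1+\bA_2)}$ \cite[Chapter 4]{bha07}. Its top-left entry is $\frac14\sqrt{s/(1+s)}$. Changing $s$ by $h\le1$ changes this entry by $\Omega(h)$, and changes each $\bR(\bA_j)$ by at most $4h/\kappa$.
\end{proof}

Finally we turn to the exponential. Suppose the spectrum stays a distance $g$ from the right endpoint of $[-1,1]$. Up to an affine change of variables, \cite[Section 3.4]{tt23} shows that bounded approximations of $e^{\beta(x-1+g)}$ need degree $\Omega(\beta\sqrt g)$. Markov's inequality also forces degree $\Omega(\sqrt\beta)$. Amplitude amplification multiplies the degree by $1/\tau$. The next result shows that the dependence on $g$ is unavoidable for any algorithm, but that the product is too large by a factor of at least order $\sqrt{\ln(1/\tau)}$.

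\begin{corollary}\label{cor:exp}
Let $g\in[0,\frac12]$, $\tau\in(0,\frac12]$, and $\ell\defeq\ln\frac1\tau\le\frac\beta2$. Promise that $\bA$ is Hermitian, that $\bE\defeq(1-g)\id-\bA\succeq0$, and that $\norm{e^{-\beta\bE}b}\ge\tau$. Put
\[
\kappa\defeq\frac{\beta}{\tau\ell}\sqrt{g+\frac\ell\beta}.
\]
Preparing the state proportional to $e^{-\beta\bE}b$ to any fixed error in $(0,\frac1{32}]$ takes $\Theta(\kappa)$ queries. The optimal $T$-query error for observables in this state is $\eqsim\min(1,\kappa/T)$.
\end{corollary}
\begin{proof}
Since $\kappa\ge1$, by Theorems~\ref{thm:prep} and~\ref{thm:obs} it suffices to show that $\omega_\tau(\delta)\lesssim\kappa\delta$, and that $\omega_\tau(2h/\kappa)\ge h/8$ for $h\in(0,1]$.

\textit{Upper bound.} Let $\bN\defeq(\id-\bU)(|0\rangle\otimes\id)$, so that $\bN^\dagger\bN=2(\bE+g\id)$ and $\norm{\bN e^{-s\bE}}\lesssim\sqrt g+s^{-1/2}$. For a second input at distance at most $\delta$ we have $\norm{\bN'-\bN}\le\delta$ and
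\[
\bE'-\bE=\tfrac12\bN'^\dagger(\bN'-\bN)+\tfrac12(\bN'-\bN)^\dagger\bN.
\]
Write $\norm{e^{-\beta\bE}b}=e^{-\lambda}$ with $0\le\lambda\le\ell$. By Jensen's inequality, $\norm{e^{-s\bE}b}\le e^{-\lambda s/\beta}$ for $0\le s\le\beta$. Insert these facts into $e^{-\beta\bE}-e^{-\beta\bE'}=\int_0^\beta e^{-(\beta-s)\bE'}(\bE'-\bE)e^{-s\bE}\,ds$, splitting $e^{-s\bE}$ into two equal factors. This gives
\[
\norm{(e^{-\beta\bE}-e^{-\beta\bE'})b}\lesssim\delta\int_0^\beta\Big(\sqrt g+\frac1{\sqrt{\beta-s}}+\frac1{\sqrt s}\Big)e^{-\frac{\lambda s}{2\beta}}ds
\lesssim\delta\Big(\frac{\beta\sqrt g}{1+\lambda}+\sqrt{\frac\beta{1+\lambda}}\Big).
\]
After division by $e^{-\lambda}$ the right side is increasing in $\lambda$, and at $\lambda=\ell$ it is $O(\kappa\delta)$.

\textit{Lower bound.} Let $\theta_0=\arccos(1-g)$ and $\theta_1=\arccos(1-g-\ell/\beta)$. Both angles are in $[0,\frac\pi2]$, so $\theta_1-\theta_0\le\int_g^{g+\ell/\beta}x^{-1/2}dx\le2/(\kappa\tau)$. Take $\bW=\diag(e^{i\theta_0},e^{i\theta_1})$ and $b=(0,1)$. Let $\bW'$ be $\bW$ with its eigenvectors rotated by the angle $\phi=\arcsin(h\tau)$. Then $\norm{\bW-\bW'}\le h\tau(\theta_1-\theta_0)\le2h/\kappa$. On $\bU_\bW$ and $\bU_{\bW'}$ the unnormalized outputs are $\tau b$ and $\tau b+(1-\tau)h\tau(\cos\phi,\sin\phi)$. The second has norm in $[\tau,2\tau]$ and first coordinate at least $h\tau/4$. So both pairs are valid, and the states are at distance at least $h/8$.
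\end{proof}

\section{From perturbation bounds to linear pencils}\label{sec:pencil}

To treat all three theorems together we allow a \emph{weight} $\bH$. This is a map on $\cD$ with positive definite values that also satisfies (a) and (b) of Definition~\ref{def:problem}. We will use $\bH=\id$ for estimation and $\bH=(\bF^\dagger\bF+\tau^2\id)^{1/2}$ for states. Throughout this section, $\delta\in(0,1]$ and $\eps\ge0$ satisfy
\begin{equation}\label{eq:hyp}
\norm{(\bF(\bU')-\bF(\bU))\bH(\bU)^{-1}}\le\eps\qquad\text{for all }\bU,\bU'\in\cD\text{ with }\norm{\bU-\bU'}\le\delta.
\end{equation}
When one input is under discussion, we write $\bF$ and $\bH$ for their values on it.

\subsection{Commutators}

\begin{lemma}\label{lem:comm}
For $\bU,\bU'\in\cD$ of dimensions $n,n'$ and any $\bP\in\C^{n'\times n}$,
\[
\norm{(\bF(\bU')\bP-\bP\bF(\bU))\bH(\bU)^{-1}}\le4\eps\max\big\{\norm{\bP},\ \delta^{-1}\norm{\bU'\bP-\bP\bU}\big\}.
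\]
\end{lemma}
\begin{proof}
By passing to $\bU'\oplus\bU$ and placing $\bP$ in the upper right block, we may assume $\bU'=\bU$.

Suppose first that $\bP$ is Hermitian, $\norm{\bP}\le\frac12$, and $\norm{[\bU,\bP]}\le\frac\delta2$. Then $\bP$ is the average of the two unitaries $\bV=\bP\pm i\sqrt{\id-\bP^2}$. Applying \eqref{eq:sqrt} to $\id\otimes\bP$ and its conjugate by $\bU$ gives $\norm{\bV^\dagger\bU\bV-\bU}=\norm{[\bU,\bV]}\le\delta$. By \eqref{eq:hyp},
\[
\norm{[\bF,\bV]\bH^{-1}}=\norm{(\bF(\bV^\dagger\bU\bV)-\bF(\bU))\bH^{-1}}\le\eps.
\]
Averaging and rescaling proves the claim for Hermitian $\bP$, with constant $2$. For general $\bP$, unitarity of $\bU$ gives $\norm{[\bU,\bP^\dagger]}=\norm{[\bU,\bP]}$, so we can apply this to $\Re\bP$ and $\Im\bP$ and add.
\end{proof}

\subsection{Existence of the pencil}

For a linear map $\Phi$ between spaces of matrices, $\norm{\Phi}_{\mathrm{cb}}$ is the supremum over $j$ of the norm of $\Phi$ applied entrywise to $j\times j$ block matrices. We use the extension and factorization theorems of Wittstock, Haagerup and Paulsen, in their finite-dimensional form.

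\begin{fact}[{\cite[Theorems 8.2 and 8.4]{pau02}}]\label{fact:cb}
Let $\Phi$ be a linear map from a subspace of $\C^{p\times p}$ to $\C^{q\times q}$. There are $m\le pq$ and $\bX,\bY:\C^q\to\C^m\otimes\C^p$ with $\norm{\bX}\le1$, $\norm{\bY}\le\norm{\Phi}_{\mathrm{cb}}$, and $\Phi(\bZ)=\bY^\dagger(\id_m\otimes\bZ)\bX$ for all $\bZ$ in the subspace.
\end{fact}

The bound on $m$ follows by restricting the first factor to the at most $pq$ dimensions that $\bX$ uses.

Fix a scale $t>0$. For an integer $m$, define the ancilla space $\cK\defeq\C\oplus\C\oplus\C^{mk}\oplus\C^{mk}\oplus\C^m$. We write vectors in $\cK\otimes\C^n$ as $v=(v_\tin,v_\tout,v_1,v_2,v_3)$.

\begin{definition}\label{def:lin}
An orthogonal projection $\bQ$ on $\cK$ \emph{linearizes} an input $\bU\in\cD$ of dimension $n$ if there are $\bX_1,\bY_1:\C^n\to\C^{mk}\otimes\C^n$ and $\bX_2,\bY_2:\C^n\to\C^m\otimes\C^n$ with
\[
\norm{\bX_1\bH^{-1}}\le1,\qquad\norm{\bX_2\bH^{-1}}\le1,\qquad\norm{\bY_1}\le4\eps/\delta,\qquad\norm{\bY_2}\le4\eps,
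\]
such that $(\bQ\otimes\id)\bX=0$ and $(\bQ\otimes\id)\bY=\bY$, where
\begin{equation}\label{eq:XY}
\bX\defeq\begin{pmatrix}\id\\ \bF/t\\ \bX_1/t\\ \bU\bX_1/t\\ \bX_2/t\end{pmatrix},\qquad
\bY\defeq\begin{pmatrix}\bF^\dagger/t\\ -\id\\ -\bU^\dagger\bY_1\\ \bY_1\\ -\bY_2\end{pmatrix}.
\end{equation}
\end{definition}

The matrices $\bX$ and $\bY$ depend on the input and are used only in the analysis. The algorithm uses $\bQ$, which must not depend on the input.

\begin{lemma}\label{lem:lin}
Let $\bU_1,\dots,\bU_r\in\cD$ have total dimension $N$. For some $m\le(k+1)N^2$, a single projection $\bQ$ linearizes every input obtained from them by direct sums and changes of basis.
\end{lemma}
\begin{proof}
Let $\bU=\bigoplus_j\bU_j$, and define a linear map by
\[
\Phi\big(\delta^{-1}[\bU,\bP]\oplus\bP\big)\defeq[\bF,\bP]\bH^{-1},\qquad\bP\in\C^{N\times N}.
\]
Applying $\Phi$ entrywise to $j\times j$ block matrices gives the same map for the direct sum of $j$ copies of $\bU$. That sum lies in $\cD$, so Lemma~\ref{lem:comm} gives $\norm{\Phi}_{\mathrm{cb}}\le4\eps$.

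Apply Fact~\ref{fact:cb} and split the two factors according to the two diagonal blocks. Absorbing $\bH$ into the right factor and $\delta^{-1}$ into the left, we obtain $\bX_1,\bX_2,\bY_1,\bY_2$ with the required norm bounds and
\[
\bF\bP-\bP\bF=\bY_1^\dagger(\bU\bP-\bP\bU)\bX_1+\bY_2^\dagger\bP\bX_2\qquad\text{for all }\bP.
\]
In the notation of \eqref{eq:XY}, this says that $\bY^\dagger(\id_\cK\otimes\bP)\bX=0$ for all $\bP$. Taking $\bP$ to be a matrix unit shows that every vector $(\id\otimes\langle i|)\bY|j\rangle\in\cK$ is orthogonal to every vector $(\id\otimes\langle i'|)\bX|j'\rangle\in\cK$. So the projection $\bQ$ onto the span of the former vectors linearizes $\bU$.

Let $\bJ$ be the inclusion of the $j$th summand into $\C^N$. It intertwines $\bU_j$, $\bF(\bU_j)$, $\bH(\bU_j)$ with $\bU$, $\bF$, $\bH$, and likewise their adjoints. Since $\bQ$ acts only on $\cK$, the compressions $\bJ^\dagger\bX_i\bJ$ and $\bJ^\dagger\bY_i\bJ$ show that $\bQ$ linearizes $\bU_j$. In the same way, taking direct sums or conjugates of the four matrices handles direct sums and changes of basis.
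\end{proof}

Given $\bQ$, an input $\bU$, and a unit vector $b$, define the \emph{pencil} $\bM=\bM(\bU,b)$ by
\begin{equation}\label{eq:M}
\bM v\defeq\big((\bQ\otimes\id)v,\ \ v_2-\bU v_1,\ \ (\id-bb^\dagger)v_\tin\big).
\end{equation}

\begin{proposition}\label{prop:pencil}
Assume \eqref{eq:hyp} with $\eps>0$, and suppose $\norm{\bH}\le\norm{\bF}+t$ on $\cD$. Let
\[
K\defeq1+\frac{16\eps}\delta+\frac2t\sup_\cD\norm{\bF}.
\]
For every $n$ and $\eta>0$ there is a $\bQ$ such that the following hold for all $\bU\in\cD$ of dimension $n$ and all unit vectors $b$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Some $v$ has $v_\tin=b$, $\norm{\bM v}\le\eta$, and $\norm{v}\le2+(\norm{\bF b}+2\norm{\bH b})/t$.
\item Every $v$ satisfies $\norm[\big]{v_\tout-\ip{b}{v_\tin}\bF b/t}\le K\norm{\bM v}+5\eps\norm{v}$.
\end{enumerate}
\end{proposition}
\begin{proof}
First suppose $\bQ$ linearizes $\bU$. Then $v=\bX b$ has $\bM v=0$ and $\norm{v}\le1+(\norm{\bF b}+2\norm{\bH b})/t\le4K$. For arbitrary $v$,
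\[
\bY^\dagger(\bQ\otimes\id)v=\bY^\dagger v=\bF v_\tin/t-v_\tout+\bY_1^\dagger(v_2-\bU v_1)-\bY_2^\dagger v_3.
\]
Write $v_\tin=\ip{b}{v_\tin}b+(\id-bb^\dagger)v_\tin$. Since $\norm{\bY}\le\norm{\bF}/t+1+12\eps/\delta$,
\[
\norm{v_\tout-\ip{b}{v_\tin}\bF b/t}\le\big(\norm{\bY}+\norm{\bY_1}+\norm{\bF}/t\big)\norm{\bM v}+4\eps\norm{v}\le K\norm{\bM v}+4\eps\norm{v}.
\]
Now let $\xi\defeq\min(\eta,\eps,1)/(4K)$. The triples $(\bU,\bF(\bU)/t,\bH(\bU)/t)$ of dimension $n$ form a bounded subset of a finite-dimensional space. So finitely many of them form a net that is within $\xi$ of any triple in each coordinate. Take $\bQ$ from Lemma~\ref{lem:lin} for this net. Replacing an input by its net point changes each of $\bM$, $\bF/t$, $\bH/t$ by at most $\xi$. Since $4K\xi\le\eta$, $3\xi\le1$, and $(K+1)\xi\le\eps$, both claims follow.
\end{proof}

\section{Optimal algorithms via QSVT}\label{sec:alg}

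\subsection{Filtering the kernel}

We need two standard facts. The first is QSVT \cite{gslw19} (see also \cite[Section 2.2]{tt23}). For an even real polynomial $q$ of degree $d$ with $\abs{q}\le1$ on $[-1,1]$, it turns a block encoding of $\bZ$ into one of $q(\sqrt{\bZ^\dagger\bZ})$ with $O(d)$ calls. The second is the hybrid argument \cite{bbbv97}: the outputs of a $T$-query algorithm on two oracles at distance $\delta$ are within trace distance $T\delta$.

The pencil \eqref{eq:M} is a sum of four contractions, each block encoded with at most two queries. A variant below has two more such terms. In either case, a linear combination of unitaries block encodes $\bM/8$ with $O(1)$ queries. Let $e\defeq(b,0,0,0,0)$.

\begin{lemma}\label{lem:filter}
Suppose $\bM/8$ is block encoded with $O(1)$ queries, and let $\sigma\in(0,1]$. With $O(1/\sigma)$ queries we can block encode a matrix $0\preceq\bG\preceq\id$ such that $w\defeq\bG e$ and $\alpha\defeq\ip{b}{w_\tin}\in[0,1]$ satisfy the following.
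\begin{enumerate}[label=\textup{(\alph*)}]
\item $\norm{\bM w}\le\sigma$.
\item If some $v$ has $v_\tin=b$, $\norm{\bM v}\le\frac\sigma2$, and $\norm{v}\le L$, then $\alpha\ge1/(4L^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose an odd integer $d\in[8/\sigma,10/\sigma]$, and define the even polynomial $q$ of degree $2d-2$ by
\[
q(\sin\theta)=\Big(\frac{\sin d\theta}{d\sin\theta}\Big)^2=1-\frac2{d^2}\sum_{j,j'=1}^d\sin^2((j-j')\theta).
\]
Using $\abs{\sin j\theta}\le\abs{j\sin\theta}$, we see that on $[-1,1]$ it satisfies $0\le q\le1$, $\abs{xq(x)}\le1/d$, and $q(x)\ge1-d^2x^2/3$. Let $\bG=q(\sqrt{\bM^\dagger\bM}/8)$. Then $\norm{\bM\bG}\le8/d\le\sigma$, which is (a). Also $(\id-\bG)^2\preceq\id-\bG\preceq\sigma^{-2}\bM^\dagger\bM$. So for $v$ as in (b) we have $\norm{v-\bG v}\le\frac12$, and hence $\frac12\le\abs{\ip{e}{\bG v}}\le\sqrt{\ip{e}{\bG e}}\,\norm{v}\le\sqrt\alpha L$.
\end{proof}

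Since $\alpha=\ip{e}{\bG e}$, the Hadamard test estimates $\alpha$ to any constant additive error, with failure probability $p$, in $O(\sigma^{-1}\log\frac1p)$ queries.

\subsection{Proof of Theorem~\ref{thm:est}}

Condition \eqref{eq:hyp} holds with $\bH=\id$ and $\eps=\omega(\delta)$. Lemma~\ref{lem:comm} with $\bP=\id$ gives
\begin{equation}\label{eq:doubling}
\omega(\lambda\delta)\le4\lambda\,\omega(\delta)\qquad\text{for }\lambda\ge1.
\end{equation}

\textit{Lower bound.} Take two inputs at distance at most $\frac1{4T}$. Let $b$ be an eigenvector of $\bF(\bU)-\bF(\bU')$ whose eigenvalue has the largest magnitude. An estimator with error less than $\frac12\norm{\bF(\bU)-\bF(\bU')}$ would distinguish the inputs with advantage $\frac13$, contradicting the hybrid argument. So the optimal error is at least $\frac12\omega(\frac1{4T})\ge\frac1{32}\omega(\frac1T)$.

\textit{Upper bound.} We give an algorithm with error $O(\omega(\delta))$ that makes $O(1/\delta)$ queries, and none if $\delta>\frac1{24}$. Choosing $\delta=\min(1,C/T)$ for a large constant $C$ and using \eqref{eq:doubling} then proves the theorem.

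For any two inputs and unit vectors $u,u'$, Lemma~\ref{lem:comm} with $\bP=u'u^\dagger$ gives
\[
\abs{\ip{u'}{\bF(\bU')u'}-\ip{u}{\bF(\bU)u}}\le8\eps/\delta.
\]
If $\eps=0$, the answer is a known constant. Otherwise we rescale $\bF$ and add a multiple of $\id$, so that $\eps=\delta/8$ and $0\preceq\bF\preceq\id$. We must now estimate $y\defeq\ip{b}{\bF b}\in[0,1]$ to error $O(\delta)$. This is trivial if $\delta>\frac1{24}$, so assume $\delta\le\frac1{24}$.

Apply Proposition~\ref{prop:pencil} with $t=1$ and $\eta=\delta/6$, so that $K=5$. For a guess $\mu\in[0,1]$, append one row to the pencil:
\[
\bM_\mu v\defeq\big(\bM v,\ \ip{b}{v_\tout-\mu v_\tin}\big).
\]
Apply Lemma~\ref{lem:filter} to $\bM_\mu$ with $\sigma\in[24\delta,1]$. We claim that $\alpha$ reveals whether the guess is good.

Suppose $\abs{y-\mu}\le\sigma/4$. The vector $v$ from Proposition~\ref{prop:pencil}(a) has norm at most $5$, and part (b) gives $\abs{\ip{b}{v_\tout}-y}\le5\eta+5\delta$. Hence $\norm{\bM_\mu v}\le6\delta+\abs{y-\mu}\le\sigma/2$, and so $\alpha\ge\frac1{100}$. On the other hand, for any $\mu$, Proposition~\ref{prop:pencil}(b) applied to $w$ gives
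\[
\alpha\abs{y-\mu}\le\abs{\ip{b}{w_\tout}-\alpha y}+\abs{\ip{b}{w_\tout}-\alpha\mu}\le(5\sigma+\delta)+\sigma\le7\sigma.
\]
Thus $\alpha\le\frac1{200}$ if $\abs{y-\mu}\ge1400\sigma$. Estimating $\alpha$ gives a test that accepts when $\abs{y-\mu}\le\sigma/4$ and rejects when $\abs{y-\mu}\ge1400\sigma$.

Let $\sigma_j\defeq2^j\cdot24\delta$, and let $J$ be the largest index with $\sigma_J\le1$. We run rounds $j=J,\dots,0$. Round $j$ starts from a subinterval of $[0,1]$ that contains $y$ and has length at most $5600\sigma_j$. It tests $O(1)$ guesses, chosen so that every point of the interval is within $\sigma_j/4$ of one of them. It then keeps the points within $1400\sigma_j$ of one accepted guess. We allow round $j$ to fail with probability $2^{-j}/6$. The total failure probability is at most $\frac13$, the final error is $O(\delta)$, and the number of queries is $O(\sum_j(j+1)/\sigma_j)=O(1/\delta)$. \qed

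\subsection{Proofs of Theorems~\ref{thm:prep} and~\ref{thm:obs}}

The modulus $\omega_\tau$ ignores norms and global phases, and it sees only valid pairs. Direct sums let us recover the missing information.

\begin{lemma}\label{lem:ref}
Let $\tau$ be admissible and $\omega_\tau(\delta)\le\frac14$. Then \eqref{eq:hyp} holds with $\bH=(\bF^\dagger\bF+\tau^2\id)^{1/2}$ and $\eps=10\,\omega_\tau(\delta)$.
\end{lemma}
\begin{proof}
Let $\norm{\bU-\bU'}\le\delta$, let $v$ be a unit vector, and put $u=\bF(\bU)v$ and $u'=\bF(\bU')v$. Choose $\bU_0\in\cD$ and a unit vector $v_0$ with $c_0\defeq\tau/\norm{\bF(\bU_0)v_0}\le\frac12$. Let $c\defeq\sqrt{(1-c_0^2)/2}\ge\sqrt{3/8}$. Consider the inputs $\bU_0\oplus\bU\oplus\bU$ and $\bU_0\oplus\bU\oplus\bU'$, with $b=(c_0v_0,cv,cv)$. The unnormalized outputs are $(z,cu)$ and $(z,cu')$ for a common vector $z$ with
\[
\norm{z}^2=\tau^2+c^2\norm{u}^2\le\norm{\bH(\bU)v}^2.
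\]
Both pairs are valid, so some $\lambda\in\C$ satisfies $\norm{(z,cu)-\lambda(z,cu')}\le\sqrt2\,\omega_\tau(\delta)\norm{z}$. The first component gives $\abs{1-\lambda}\le\sqrt2\,\omega_\tau(\delta)\le\frac12$. Therefore
\[
\tfrac c2\norm{u-u'}\le c\norm{\lambda u-\lambda u'}\le c\norm{u-\lambda u'}+\abs{1-\lambda}c\norm{u}\le2\sqrt2\,\omega_\tau(\delta)\norm{z},
\]
and so $\norm{u-u'}\le10\,\omega_\tau(\delta)\norm{\bH(\bU)v}$.
\end{proof}

Valid pairs have $\norm{\bH b}\le\sqrt2\norm{\bF b}$. So Lemma~\ref{lem:comm} with $\bP=\id$ gives
\begin{equation}\label{eq:doubling2}
\omega_\tau(\lambda\delta)\le60\lambda\,\omega_\tau(\delta)\qquad\text{for }\lambda\ge1.
\end{equation}
This also holds when $\omega_\tau(\delta)>\frac14$, because $\omega_\tau\le1$.

For the upper bounds, set $\eps\defeq10\,\omega_\tau(\delta)+\delta$ and $\Lambda\defeq\eps/\delta\ge1$. We aim for error $O(\eps)$, so we may assume $\eps$ is below a small universal constant. Then \eqref{eq:hyp} holds by Lemma~\ref{lem:ref}, and $\Lambda\le1/\delta$.

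If the infimum over $\cD$ of the least singular value of $\bF$ exceeds $\tau$, we now raise $\tau$ to that infimum. This does not change which pairs are valid, and \eqref{eq:hyp} remains true for the larger weight. We may therefore assume that some $\bU\in\cD$ and unit $u$ have $\norm{\bF(\bU)u}\le2\tau$, and hence $\norm{\bH(\bU)u}\le3\tau$. For any $\bU'\in\cD$ and unit $u'$, Lemma~\ref{lem:comm} with $\bP=u'u^\dagger$ gives $\norm{\bF(\bU')u'}\le2\tau+24\Lambda\tau$. Thus
\begin{equation}\label{eq:supF}
\sup_\cD\norm{\bF}\le26\Lambda\tau,
\end{equation}
and Proposition~\ref{prop:pencil} applies to every $t\ge\tau$, with $K\le70\Lambda$.

Fix a valid pair and put $\nu\defeq\norm{\bF b}$. Apply Lemma~\ref{lem:filter} to the pencil with scale $t\ge\tau$ and $\eta=\sigma/2$. If $\nu\le t$, the vector in Proposition~\ref{prop:pencil}(a) has norm at most $3+2\sqrt2\le6$. So
\begin{equation}\label{eq:key}
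\norm{w_\tout-\alpha\bF b/t}\le70\Lambda\sigma+5\eps,\qquad\text{and}\qquad\alpha\ge\tfrac1{144}\ \text{ if }\nu\le t.
\end{equation}
We need a scale $t$ comparable to $\nu$. A plain binary search would cost an extra factor of about $\log\log\Lambda$. We avoid this because coarse comparisons are much cheaper than fine ones.

\begin{lemma}\label{lem:search}
With $O(\Lambda\log\frac1p)$ queries and failure probability $p\le\frac12$, we can find $t$ such that $2^{-33}t\le\nu\le t$.
\end{lemma}
\begin{proof}
Let $t\ge\tau$ and $2^{11}\le\Gamma\le26\Lambda$, and take $\sigma=\Gamma/(70000\Lambda)$. If $\nu\le t$, then $\alpha\ge\frac1{144}$. If $\nu\ge\Gamma t$, then \eqref{eq:key} and $\norm{w}\le1$ give $\alpha\Gamma\le2+\Gamma/1000$, so $\alpha\le\frac1{500}$. We can distinguish these cases with $O(\Lambda/\Gamma)$ queries per repetition.

By \eqref{eq:supF}, $\log_2\nu$ lies in a known interval of length $\log_2(26\Lambda)$ starting at $\log_2\tau$. While the current interval $[a,a+h]$ has $h\ge33$, run the test with $t=2^{a+h/3}$ and $\Gamma=2^{h/3}$. Its outcome lets us discard the first or the last third. At the end, output $2^{a+h}$.

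Number the rounds backwards, starting from $j=0$. Round $j$ has $\Gamma\ge2^{11(3/2)^j}$, and we allow it to fail with probability $2^{-j-1}p$. The total cost is $O(\sum_j(j+\log\frac1p)\Lambda2^{-11(3/2)^j})=O(\Lambda\log\frac1p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prep}]
For (a), find $t$ by Lemma~\ref{lem:search} with failure probability $p/2$, and take $\sigma=\delta$. By \eqref{eq:key}, $w_\tout$ is within $75\eps$ of $(\alpha\nu/t)\psi(\bU,b)$, and $\alpha\nu/t\ge2^{-33}/144$. Since $\eps$ is small, $\norm{w_\tout}\gtrsim1$ and $\dist(\psi(\bU,b),w_\tout)\lesssim\eps$. Apply the block encoding of $\bG$ to $e$ and postselect on the component $w_\tout$. Each attempt makes $O(1/\delta)$ queries and succeeds with constant probability. So $O(\log\frac1p)$ attempts all fail with probability at most $p/2$.

Part (b) follows from the hybrid argument and the triangle inequality, applied to the pairs defining $\omega_\tau(\delta)$.
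\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
For the lower bound, let $\delta=\frac1{4T}$. Given two states at trace distance $h$, some $\bO$ has expectations in them that differ by $2h$. As in Theorem~\ref{thm:est}, the error is therefore at least $\omega_\tau(\delta)$. Comparing the encodings $\bR(0)$ and $\bR(\frac\delta2\id)$ of $\bO$ shows that it is also at least $\delta/4$. Now use \eqref{eq:doubling2}.

For the upper bound, by \eqref{eq:doubling2} it suffices to achieve error $O(\eps)$ with $O(1/\delta)$ queries; for bounded $T$ the claim is trivial. Find $t$ by Lemma~\ref{lem:search} with $p=\frac19$.

Define a new matrix problem. Its input combines three unitaries: an input $\bU\in\cD$, a reflection $2\bPi-\id$ on $\C^n$ such that $\norm{\bF(\bU)\bPi}\le t$, and a block encoding of a Hermitian $\bO$. The projection $\bPi$ may have any rank, so this domain respects direct sums and changes of basis. Let $\bZ\defeq\bF(\bU)\bPi/t$, which is a contraction. For two such inputs at distance at most $\delta$, \eqref{eq:hyp} and \eqref{eq:supF} give
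\[
\norm{\bZ'-\bZ}\le\frac{\norm{\bF(\bU')}\norm{\bPi'-\bPi}+\eps\norm{\bH(\bU)\bPi}}t\le26\Lambda\delta+\sqrt2\,\eps\le28\eps.
\]
So the Hermitian-valued problems $\bZ^\dagger\bO\bZ$ and $\bZ^\dagger\bZ$ both have modulus $O(\eps)$ at $\delta$.

With $\bPi=bb^\dagger$, a query to the new input costs $O(1)$ original queries. By Theorem~\ref{thm:est} and taking medians, $O(1/\delta)$ queries estimate both $(\nu/t)^2\ip{\psi}{\bO\psi}$ and $(\nu/t)^2$ to error $O(\eps)$, each with failure probability $\frac19$. As $\nu/t\ge2^{-33}$, the ratio of the two estimates has error $O(\eps)$.
\end{proof}

\appendix
\section{Gate complexity for one Hermitian matrix}\label{app:gates}

In general, the net in Proposition~\ref{prop:pencil} grows with $n$, and so does the projection $\bQ$. For one Hermitian matrix, qubitization reduces every input to a direct sum of scalars, and a net of scalars suffices.

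\begin{proposition}
Let $k\ge2$ and $n$ be powers of two. Suppose $\cD$ consists of the block encodings of Hermitian matrices with spectrum in $S\subseteq[-1,1]$, and $\bF(\bU)=f(\bA)$ for a bounded $f$. Then the upper bounds of Theorem~\ref{thm:est} (with $\delta=1/T$) and Theorem~\ref{thm:prep} are achieved by circuits with $\poly(1/\delta)+O(\log(kn))$ additional two-qubit gates per query.
\end{proposition}
\begin{proof}
Consider an auxiliary problem with $k=1$. Its inputs are the unitaries $\bW$ with spectrum in $Z\defeq\{z:\abs{z}=1,\ \Re z\in S\}$, and its function is $f(\Re\bW)$. By \eqref{eq:cs}, its moduli are at most those of the original problem. The two problems have the same admissible $\tau$.

We first reduce the original problem to the auxiliary one. Given $\bU$, put
\[
\widehat\bU\defeq\begin{pmatrix}0&\bU\\ \bU^\dagger&0\end{pmatrix},\qquad
\bPi\defeq|+\rangle\langle+|\otimes|0\rangle\langle0|\otimes\id,\qquad
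\bW\defeq(2\bPi-\id)\widehat\bU.
\]
Then $\Re\bW=\bPi\widehat\bU\bPi-(\id-\bPi)\widehat\bU(\id-\bPi)$, which acts as $\bA$ on the image of $\bPi$. So $\widehat b\defeq|+\rangle|0\rangle b$ lies in the spectral subspace of $\bW$ for $Z$, and $f(\Re\bW)\widehat b=|+\rangle|0\rangle f(\bA)b$. This subspace is invariant under $\bW$, $\bW^\dagger$, and $\widehat b\widehat b^\dagger$. Hence the vector $\bG e$ of Lemma~\ref{lem:filter} is the same for $\bW$ as for its restriction to the subspace, which is an input of the auxiliary problem.

Now run the algorithms of Section~\ref{sec:alg} on the auxiliary problem. Every use of Proposition~\ref{prop:pencil} there has $K\lesssim1/\delta$ and $\eta,\eps\gtrsim\delta$, so $\xi\gtrsim\delta^2$. The triples belonging to inputs of dimension one lie in a ball of radius $O(K)$ in $\C^3$. They therefore have a $\xi$-net of size $N=\poly(1/\delta)$. By the spectral theorem, the triple of any input is within $\xi$ of a direct sum of net points in some basis. So the projection $\bQ$ that Lemma~\ref{lem:lin} gives for this net works in every dimension, and $\dim\cK=O(N^2)$.

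Each operation on $\cK$ takes $\poly(1/\delta)$ two-qubit gates. The remaining operations are single-qubit rotations and reflections about all-zero states, which take $O(\log(kn/\delta))$ gates each.
\end{proof}

\end{document}
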